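\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sen}{\mathcal{S}}
\newcommand{\Slo}{\underline{\mathcal{S}}}
\newcommand{\Sup}{\overline{\mathcal{S}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CVaR}{\mathrm{CVaR}}

\title[Worst-case sensitivity is a measure of deviation]
{A Short Proof that Worst-Case Sensitivity is a Measure of Deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
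In Distributionally Robust Optimization (DRO), the ambiguity cost is the gap
between the worst-case and nominal expected costs, and worst-case sensitivity
is the rate at which this gap opens. Gotoh, Kim and Lim state that, for a
convex divergence of order $k$, both are generalized measures of deviation, and
that the gap is $O(\eps^{1/k})$ for a ball of size $\eps$. We give a short
proof. The two deviation statements follow from a single inequality, valid on
any probability space and without convexity or continuity. On a finite space,
the growth rate follows from midpoint convexity. On an infinite space the growth
rate can fail under the original hypotheses, and we determine exactly when it
holds. The argument also gives one formula that contains the known
sensitivities for $\phi$-divergences.

\medskip
\noindent\textbf{Key words:} Worst-case sensitivity, ambiguity cost, deviation
measure, convex divergence, Pinsker's inequality.
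\end{abstract}

\maketitle

\section{Introduction}

A cost that is not constant can always be made worse on average: move a little
probability onto the event where it exceeds its mean. If a move of size $\delta$
uses $O(\delta^k)$ of the divergence budget, then a budget of $\eps$ raises the
expected cost by at least a multiple of $\eps^{1/k}$.

This observation proves most of the main general result of Gotoh, Kim and Lim
\cite[Proposition 3.2]{GKL}, on which their reading of worst-case sensitivity
(WCS) as a measure of spread is based. They consider a convex, continuous
divergence that vanishes only at the nominal model and is
``$\sim O(\delta^k)$'' along every ray leaving it. They draw three conclusions:
\begin{enumerate}
\item[(I)] the ambiguity cost is a generalized measure of deviation for each
$\eps>0$;
\item[(II)] the ambiguity cost is $O(\eps^{1/k})$;
\item[(III)] WCS, the limit of the ambiguity cost divided by $\eps^{1/k}$, is a
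generalized measure of deviation.
\end{enumerate}

Two qualifications are unavoidable. First, (II) is false as literally stated.
It needs $k$ to be the exact order of the divergence, and on an infinite space it
needs the lower bound to be uniform over rays. Second, the existence of the limit
in (III) is part of the definition of WCS in \cite{GKL} and does not follow from
the hypotheses. We therefore prove (III) for both the lower and the upper limit.

\subsection*{Summary of contributions}
\begin{itemize}
\item We obtain (I) and (III) together from one inequality. It holds for every
integrable cost on every probability space, under fewer hypotheses than in
\cite{GKL}.
\item We prove (II) on finite spaces by a midpoint argument, and on general
spaces under a uniform lower bound on the divergence. The uniform bound is also
necessary, so we cover every case in which (II) holds on an $L^s$ space of costs.
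\item On a finite space, we express WCS as the maximum of a linear function over
a fixed set. The formulas of \cite{GKL} for $\phi$-divergences and for robust
conditional value-at-risk (CVaR) follow in a few lines each.
\end{itemize}

\subsection*{Overview of paper}
Section \ref{sec:lit} discusses earlier work. Section \ref{sec:wcs} states the
main result, Section \ref{sec:formulas} gives the explicit formulas, and Section
\ref{sec:examples} contains the counterexamples behind the two qualifications.
The whole proof of the main result is Appendix \ref{app:main}, which uses no
other result and can be read directly after Proposition \ref{prop:main}.

\section{Literature Review}\label{sec:lit}

Generalized measures of deviation are due to Rockafellar, Uryasev and Zabarankin
\cite{RUZ}, who represent them as worst cases over sets of densities. Statement
(I) is an instance of their correspondence. Statements (I)--(III) appear for
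finite spaces in \cite[Proposition 3.2]{GKL20} and for general spaces in
\cite{GKL}, and (III) is applied to Bayesian models in \cite{GKL26}. We know of no
proof for general divergences other than that of Gotoh, Kim and Lim.

Their proof \cite[Appendix A.1]{GKL} has three stages. Statements (I) and (III)
are proved separately, each by contradiction, using the density $1+\delta f$ for a
centered cost $f$. This requires $f$ to be bounded below. For (II), a worst-case
measure with an active constraint is taken and its density is written as
$1+\eps^{1/k}\xi$. However, $\xi$ depends on $\eps$ and no bound on it is given, so
this stage is incomplete. We keep their idea of testing the worst case with one
feasible perturbation. We use an indicator in place of $f$, merge the two
arguments into one direct estimate, and never need a worst-case measure.

Our other tools are classical. The midpoint step adapts the standard argument
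that a pointwise bounded family of convex functions on $\mathbb R^n$ is locally
equi-Lipschitz \cite[Section 10]{R}. Combining H\"older's inequality with an
inequality of Pinsker type is a familiar way to bound a change in expectation;
related bounds, linear in the radius, are used in \cite{ABRW}.

The individual formulas in Section \ref{sec:formulas} are known. For smooth
$\phi$-divergences see \cite{Lam,GKL18} and \cite[Theorem 8.4]{KSW}, for
Wasserstein balls see \cite{BDOW}, and for the full list see
\cite[Table 4.1]{GKL}. In \cite{GKL} they are derived one at a time, using
Lagrangian duality, the implicit function theorem and linear programming.

\section{Worst-case sensitivity}\label{sec:wcs}

\subsection{Setting}

\subsubsection*{Nominal model}
Let $(\Omega,\mathcal F,\PP)$ be a probability space, with expectation $\E$ and
$L^r$ norms $\|\cdot\|_r$. The decision is fixed throughout, so a cost is a random
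variable $f\in L^1$. Random variables that agree almost surely are identified.
When $\Omega$ is finite, we may therefore assume that every point has positive
mass.

\subsubsection*{Ambiguity cost and sensitivity}
A divergence assigns a value $d(\QQ\,|\,\PP)\in[0,\infty]$ to each probability
measure $\QQ\ll\PP$, with $d(\PP\,|\,\PP)=0$. On the mean-zero elements of $L^1$,
define
\[
h(u):=d(\QQ\,|\,\PP)\quad\text{if }\ \frac{\mathrm d\QQ}{\mathrm d\PP}=1+u,
\]
and $h(u):=\infty$ if $1+u$ is not a density. Then $h$ is convex whenever $d$ is.
Passing from $\PP$ to $\QQ$ changes the expected cost by $\E[uf]$, so the
\emph{ambiguity cost} is
\[
\A(\eps;f):=\sup\big\{\E[uf]\;\big|\;h(u)\le\eps\big\}\in[0,\infty].
\]
Any $u$ for which $\E[uf]$ has the form $\infty-\infty$ is omitted. Given $k>0$,
put
\[
\Slo[f]:=\liminf_{\eps\downarrow0}\frac{\A(\eps;f)}{\eps^{1/k}},\qquad
\Sup[f]:=\limsup_{\eps\downarrow0}\frac{\A(\eps;f)}{\eps^{1/k}}.
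\]
When these agree, their common value is the \emph{worst-case sensitivity}
$\Sen[f]$.

\subsubsection*{Order of the divergence}
A \emph{direction} is a bounded $\Delta\ne0$ with $\E[\Delta]=0$. The statement
that $d$ has order $k$ along rays has an upper half and a lower half:
\begin{align}
\limsup_{\delta\downarrow0}\;h(\delta\Delta)/\delta^k&<\infty
\quad\text{for every direction }\Delta,\tag{U}\label{U}\\
\liminf_{\delta\downarrow0}\;h(\delta\Delta)/\delta^k&>0
\quad\;\;\text{for every direction }\Delta.\tag{L}\label{L}
\end{align}
The hypothesis of \cite{GKL} implies \eqref{U} however ``$\sim O(\delta^k)$'' is
read, and it implies \eqref{L} when read as an exact order. For $1\le r\le\infty$,
the uniform version of \eqref{L} asks for a constant $c>0$ such that
\begin{equation}
h(u)\ge c\,\|u\|_r^k\quad\text{whenever }h(u)\le1.\tag{L$_r$}\label{Lr}
\end{equation}
For relative entropy, Pinsker's inequality gives (L$_1$) with $k=2$. Below, $s$
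denotes the conjugate exponent: $1/r+1/s=1$.

\subsection{Sensitivity as a measure of deviation}

We use the definition of \cite{GKL}, with the convention $0\cdot\infty=0$.

\begin{definition}\label{def:dev}
A functional $\mathcal H$ with values in $[0,\infty]$ is a \emph{generalized
measure of deviation} if it vanishes exactly on the constants and
$\mathcal H[\alpha+\beta f]=\beta\,\mathcal H[f]$ for all $\alpha\in\mathbb R$ and
$\beta\ge0$.
\end{definition}

Our main result follows. Part (a) gives (I) and (III), and parts (b) and (c) give
(II). It is proved in Appendix \ref{app:main}.

\begin{proposition}\label{prop:main}
Suppose that \eqref{U} holds.
\begin{enumerate}
\item[(a)] The functionals $\A(\eps;\cdot)$ for $\eps>0$, $\Slo$ and $\Sup$ are
generalized measures of deviation on $L^1$. Hence so is $\Sen$, wherever it is
defined.
\item[(b)] If \eqref{Lr} holds, then $\A(\eps;f)=O(\eps^{1/k})$ as
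$\eps\downarrow0$ for every $f\in L^s$.
\item[(c)] If $\Omega$ is finite, $d$ is convex and \eqref{L} holds, then
\textup{(L$_1$)} holds. Hence $\A(\eps;f)=O(\eps^{1/k})$ for every $f$.
\end{enumerate}
\end{proposition}

By (a), the order $\eps^{1/k}$ in (b) and (c) is exact for nonconstant $f$. The
next result, proved in Appendix \ref{app:converse}, shows that the hypothesis of
(b) cannot be weakened.

\begin{proposition}\label{prop:converse}
Let $d$ be convex. If $\A(\eps;f)=O(\eps^{1/k})$ as $\eps\downarrow0$ for every
$f\in L^s$, then \eqref{Lr} holds.
\end{proposition}

\begin{remark}
If $d$ is convex and $0<t\le1$, then $h(tu)\le t\,h(u)$, and so
\begin{equation}\label{eq:star}
\A(t\eps;f)\ge t\,\A(\eps;f).
\end{equation}
Thus $\A(\eps;f)/\eps$ is monotone, as observed in \cite{GKL20}, and for $k=1$ the
limit $\Sen[f]$ always exists in $[0,\infty]$.
\end{remark}

\section{Worst-case sensitivity: One formula}\label{sec:formulas}

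In this section $\Omega$ is finite and $d$ is convex. If ``$\sim$'' is read as
asymptotic equivalence, then WCS exists for any $k$ and can be computed. Proofs
are in Appendix \ref{app:formulas}.

\subsection{Expected cost}

\begin{proposition}\label{prop:formula}
Suppose that $\kappa(\Delta):=\lim_{\delta\downarrow0}h(\delta\Delta)/\delta^k$
exists and lies in $(0,\infty)$ for every direction $\Delta$, and put
$\kappa(0):=0$. Then $\Sen[f]$ exists for every $f$, and
\begin{equation}\label{eq:formula}
\Sen[f]=\max\big\{\E[\Delta f]\;\big|\;\E[\Delta]=0,\ \kappa(\Delta)\le1\big\}.
\end{equation}
\end{proposition}

Table \ref{tab} lists the consequences. In its first row, $\phi$ is convex and
twice continuously differentiable, with $\phi(1)=\phi'(1)=0<\phi''(1)$. We use the
two standard expressions for CVaR at level $\alpha\in(0,1)$ \cite{RU,RUZ}:
\begin{equation}\label{eq:cvar}
\begin{split}
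\CVaR_{\PP,\alpha}(f)
&=\min_{\gamma\in\mathbb R}\Big\{\gamma+\tfrac1{1-\alpha}\E[(f-\gamma)_+]\Big\}\\
&=\max\Big\{\E[Zf]\;\Big|\;\E[Z]=1,\ 0\le Z\le\tfrac1{1-\alpha}\Big\}.
\end{split}
\end{equation}

\begin{table}[ht]
\caption{Sensitivities obtained from \eqref{eq:formula}}\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcl}
\hline
Uncertainty set & Constraint on $u$ & $k$ & $\Sen[f]$\\
\hline
smooth $\phi$-divergence & $\E[\phi(1+u)]\le\eps$ & 2 &
 $\sqrt{2\,\mathrm{Var}(f)/\phi''(1)}$\\
total variation & $\E|u|\le\eps$ & 1 & $\frac12(\max f-\min f)$\\
budgeted & $u\le\eps$ & 1 & $\E[f]-\min f$\\
mean and maximum & $-\eps\le u$ & 1 & $\max f-\E[f]$\\
mean and $\alpha$-CVaR & $-\eps\le u\le\frac{\alpha}{1-\alpha}\eps$ & 1 &
 $\CVaR_{\PP,\alpha}(f)-\E[f]$\\
symmetric & $-\eps\le u\le\frac{\eps}{1-\eps}$ & 1 &
 $\CVaR_{\PP,1/2}(f)-\E[f]$\\
\hline
\end{tabular}
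\end{table}

\subsection{Robust CVaR}

This case reduces exactly to the previous one. Condition \eqref{eq:nondeg} follows
from the nondegeneracy assumption in \cite{GKL}, with $v$ the value-at-risk at
level $\beta$.

\begin{proposition}\label{prop:cvar}
In the setting of Proposition \ref{prop:formula}, suppose that
\begin{equation}\label{eq:nondeg}
\PP(f>v)<1-\beta<\PP(f\ge v).
\end{equation}
Then, for all sufficiently small $\eps>0$,
\[
\sup_{d(\QQ|\PP)\le\eps}\CVaR_{\QQ,\beta}(f)-\CVaR_{\PP,\beta}(f)
=\frac{\A(\eps;(f-v)_+)}{1-\beta}.
\]
The sensitivity of robust CVaR is therefore $\Sen[(f-v)_+]/(1-\beta)$.
\end{proposition}

Substituting $(f-v)_+$ in Table \ref{tab} gives the four CVaR formulas of
\cite{GKL}.

\begin{remark}
The remaining entry of \cite[Table 4.1]{GKL} is the type-1 Wasserstein ball around
a distribution supported on $Y_1,\dots,Y_n$. It contains measures that are not
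absolutely continuous, but a standard direct argument applies. Suppose that
\[
L:=\max_i\,\sup_{z\ne Y_i}\frac{f(z)-f(Y_i)}{\|z-Y_i\|}\in[0,\infty).
\]
A transport plan of cost at most $\eps$ raises the expectation by at most $L\eps$.
For fixed $i$ and $z$ and small $\eps$, moving mass $\eps/\|z-Y_i\|$ from $Y_i$ to
$z$ is feasible, and it raises the expectation by $\eps$ times the displayed
quotient. Hence the sensitivity is $L$.
\end{remark}

\section{Examples}\label{sec:examples}

Each divergence below is convex, continuous in total variation, zero only at
$\PP$, and $O(\delta^k)$ along every ray. Each therefore satisfies the literal
hypotheses of \cite[Proposition 3.2]{GKL}. Formulas for $h(u)$ apply when $1+u$ is
a density.

\begin{example}[The order must be exact]\label{ex:two}
Let $\PP$ be uniform on two points and let $f=(1,-1)$. Then $u=(t,-t)$ with
$|t|\le1$, and $\E[uf]=t$. The divergence $h(u)=t^2$ satisfies \eqref{U} with
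$k=1$. However, $\A(\eps;f)=\sqrt\eps$ for $\eps\le1$, which is not $O(\eps)$.
\end{example}

\begin{example}[Exact order is not enough on an infinite space]
Let $\PP$ be uniform on $(0,1)$ and let
$h(u)=\int_0^1\omega\,|u(\omega)|\,\mathrm d\omega$. This is linear along rays, so
\eqref{U} and \eqref{L} hold with $k=1$. Take the bounded cost
$f(\omega)=\sqrt\omega$, and let $u=\mathbf 1_{(t,2t)}-\mathbf 1_{(0,t)}$ with
$0<t\le\frac12$. Then
\[
h(u)=2t^2,\qquad \E[uf]=\tfrac43(\sqrt2-1)\,t^{3/2}.
\]
For small $\eps$, the ambiguity cost is thus at least a positive multiple of
$\eps^{3/4}$, and (II) fails.

For unbounded costs, (II) fails even for total variation, $h(u)=\E|u|$. Take
$f(\omega)=\omega^{-1/2}$, $0<\eps\le1$ and
$u=\frac\eps2(t^{-1}\mathbf 1_{(0,t)}-1)$. Then $h(u)\le\eps$ and
$\E[uf]=\eps(t^{-1/2}-1)$. Letting $t\downarrow0$ gives $\A(\eps;f)=\infty$.
\end{example}

\begin{example}[The limit need not exist]
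In Example \ref{ex:two}, use instead $h(u)=\psi(|t|)$, where $\psi(0)=0$ and
$\psi$ interpolates $t^2$ linearly between the points $2^{-j}$, $j\ge0$. The
function $\psi$ is convex and $t^2\le\psi(t)\le4t^2$, so \eqref{U} and \eqref{Lr}
hold with $k=2$. Here $\A(\eps;f)=\psi^{-1}(\eps)$ for $\eps\le1$. For $b=2^{-j}$
with $j\ge1$, we have $\psi(b)=b^2$ and $\psi(4b/3)=2b^2$. The ratio
$\A(\eps;f)/\sqrt\eps$ therefore equals $1$ at $\eps=b^2$ and $\sqrt{8/9}$ at
$\eps=2b^2$, so $\Slo[f]<\Sup[f]$.
\end{example}

\section{Conclusion}

Worst-case sensitivity measures spread because probability can be moved, at a
price of order $\delta^k$, onto the outcomes that are worse than average. That
fact needs only an upper bound on the divergence. Finiteness of the sensitivity
is a separate matter and is equivalent to a uniform lower bound. On a finite
space, convexity supplies this bound from the order along rays. On an infinite
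space it has to be checked for the divergence and the class of costs at hand.

\appendix

\section{Proofs from Section \ref{sec:wcs}}

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

(a) Since $\E[u(\alpha+\beta f)]=\beta\,\E[uf]$, all three functionals vanish on
constants and satisfy the identity in Definition \ref{def:dev}. For nonconstant
$f$, let $B=\{f>\E f\}$ and $\Delta=\mathbf 1_B-\PP(B)$. By \eqref{U}, a small
enough $a>0$ satisfies $h(a\delta\Delta)\le\delta^k$ for all $\delta\in(0,1]$.
Taking $\delta=\min\{1,\eps^{1/k}\}$ gives
\[
\A(\eps;f)\;\ge\;a\delta\,\E[\Delta f]
\;=\;a\min\{1,\eps^{1/k}\}\;\E[(f-\E f)_+].
\]
The last expectation is positive, and hence so are $\A(\eps;f)$, $\Slo[f]$ and
$\Sup[f]$.

\medskip\noindent
(b) If $h(u)\le\eps\le1$, then
$\E[uf]\le\|u\|_r\|f\|_s\le(\eps/c)^{1/k}\|f\|_s$.

\medskip\noindent
(c) Among mean-zero vectors, the unit ball of $\|\cdot\|_1$ is a polytope. Apply
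\eqref{U} to its finitely many vertices and use convexity to get
\begin{equation}\label{eq:upper}
h(w)=O(\|w\|_1^k)\quad\text{as }w\to0.
\end{equation}
If (L$_1$) fails, there are densities $1+\delta_j\Delta_j$ with
$\|\Delta_j\|_1=1$, $0<\delta_j\le2$ and $h(\delta_j\Delta_j)/\delta_j^k\to0$. Pass
to a subsequence along which $\Delta_j\to\Delta\ne0$. By convexity and
\eqref{eq:upper},
\[
2\,h\big(\tfrac12\delta_j\Delta\big)\;\le\;
h(\delta_j\Delta_j)+h\big(\delta_j(\Delta-\Delta_j)\big)\;=\;o(\delta_j^k).
\]
But $h$ is nondecreasing along rays, so \eqref{L} gives
$\inf_{0<\delta\le1}h(\delta\Delta)/\delta^k>0$, a contradiction. Thus (L$_1$)
holds, and (b) applies to every $f$.\qed

\subsection{Proof of Proposition \ref{prop:converse}}\label{app:converse}

Let $f\in L^s$. By the hypothesis and \eqref{eq:star}, $\A(1;f)<\infty$. Hence there
is a constant $M_f$ with $\A(\eps;f)\le M_f\,\eps^{1/k}$ for all $\eps\in(0,1]$. For
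$\eps\in(0,1]$ and $h(u)\le\eps$, define
\[
T_{u,\eps}f:=\eps^{-1/k}\,\E[uf].
\]
The product $uf$ is integrable, because $u\ge-1$ and $\A(1;|f|)<\infty$. So
$T_{u,\eps}$ is the pointwise limit on $L^s$ of the bounded linear functionals
obtained by truncating $u$. By the uniform boundedness principle it is bounded,
and its norm is $\eps^{-1/k}\|u\|_r$.

Since $|T_{u,\eps}f|\le\max\{M_f,M_{-f}\}$, the same principle bounds all these
norms by one constant $M>0$. That is, $\|u\|_r^k\le M^k\eps$ whenever
$h(u)\le\eps$ and $0<\eps\le1$. Taking the infimum over such $\eps$ gives
\eqref{Lr}.\qed

\section{Proofs from Section \ref{sec:formulas}}\label{app:formulas}

\subsection{Proof of Proposition \ref{prop:formula}}

Both \eqref{U} and \eqref{L} hold, so \eqref{eq:upper} and (L$_1$) are available.
Let $0<\theta<1$. If $\kappa(\Delta)\le1$, then
$h(\theta\eps^{1/k}\Delta)\le\eps$ for small $\eps$. Letting $\theta\uparrow1$ gives
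$\Slo[f]\ge\E[\Delta f]$.

It remains to find one such $\Delta$ with $\E[\Delta f]=\Sup[f]$. Choose
$\delta_j\downarrow0$ and mean-zero $\Delta_j$ with
$h(\delta_j\Delta_j)\le\delta_j^k$ and $\E[\Delta_jf]\to\Sup[f]$. By (L$_1$) the
$\Delta_j$ are bounded, so we may assume that $\Delta_j\to\Delta$. Then
$\E[\Delta f]=\Sup[f]$. By convexity and \eqref{eq:upper},
\[
h(\theta\delta_j\Delta)\le\theta\,h(\delta_j\Delta_j)
+(1-\theta)\,h\Big(\frac{\theta\delta_j(\Delta-\Delta_j)}{1-\theta}\Big)
\le\delta_j^k+o(\delta_j^k).
\]
Hence $\theta^k\kappa(\Delta)\le1$ for every $\theta\in(0,1)$, so
$\kappa(\Delta)\le1$.\qed

\subsection{The entries of Table \ref{tab}}

For a smooth $\phi$-divergence, Taylor's formula gives
$\kappa(\Delta)=\frac12\phi''(1)\E[\Delta^2]$. Apply the Cauchy--Schwarz inequality
to $\E[\Delta(f-\E f)]$; equality holds for a nonnegative multiple of $f-\E f$.

In the next four rows, the constraint is $h(u)\le\eps$, where $h(u)$ is,
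respectively,
\[
\E|u|,\qquad \max u,\qquad \max(-u),\qquad
\max\Big\{\max(-u),\ \tfrac{1-\alpha}{\alpha}\max u\Big\}.
\]
These expressions are convex, positively homogeneous and positive on directions,
so they also give $\kappa$.

For total variation, subtracting $\frac12(\max f+\min f)$ from $f$ shows that
$\E[\Delta f]\le\frac12(\max f-\min f)$. For nonconstant $f$, equality holds when
$\Delta\,\mathrm d\PP$ has mass $\frac12$ at a maximizer of $f$ and $-\frac12$ at a
minimizer. For the budgeted set, $1-\Delta$ ranges over all densities, and we
minimize $\E[(1-\Delta)f]$. For mean and maximum, $1+\Delta$ ranges over all
densities. For mean and $\alpha$-CVaR, $1+\Delta$ ranges over the densities $Z$ in
\eqref{eq:cvar}.

Finally, the symmetric set lies between the mean and $\frac12$-CVaR sets of sizes
$\eps$ and $\eps/(1-\eps)$, so it has the same sensitivity.\qed

\subsection{Proof of Proposition \ref{prop:cvar}}

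By (L$_1$), for small $\eps$ the strict inequalities \eqref{eq:nondeg} hold with
$\PP$ replaced by any $\QQ$ such that $d(\QQ\,|\,\PP)\le\eps$. They say that the
convex function $\gamma\mapsto\gamma+\E_\QQ[(f-\gamma)_+]/(1-\beta)$ has a negative
left derivative and a positive right derivative at $v$. By \eqref{eq:cvar},
\[
\CVaR_{\QQ,\beta}(f)=v+\frac{\E_\QQ[(f-v)_+]}{1-\beta}.
\]
Subtract the case $\QQ=\PP$ and take the supremum over $\QQ$.\qed

\end{document}
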